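# The Approximation Threshold of Revenue-Maximizing Dynamic Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system that is run for revenue must plan around limited stock, competing products, and users who tire of repeated suggestions. Lu, Chen, Li and Lakshmanan formalized this task as the problem RevMax and proved it NP-hard. We determine its approximation threshold as a function of the number $m$ of users and the smallest item capacity $q\le m$. For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm obtains a $(1-\epsilon)(1-e^{-q/m})$ fraction of the optimal revenue, with no constraint relaxed. For every fixed $q$ and $m$, with the time horizon part of the input, obtaining a $1-e^{-q/m}+\epsilon$ fraction is NP-hard. If the item classes have bounded size, or the horizon is bounded, we obtain $1-1/e-\epsilon$ for arbitrary capacities. Exceeding $1-1/e$ by a constant is NP-hard already when every class is a single item, which answers a question of Lu et al. We also show that the revenue function, previously stated to be submodular, is not.

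## 1. Introduction

Recommendations affect a seller's revenue in ways that rating prediction does not capture. A user can be shown only a few items at once, and a scarce item can be offered to only a few users. Moreover, each recommendation weakens later ones of the same kind, because the user may already have bought a substitute or may have lost interest.

Lu, Chen, Li and Lakshmanan [15] combined these effects in the optimization problem RevMax. Their Theorem 1 shows that RevMax is NP-hard, but excludes only exact solutions. They give heuristics for RevMax and state a $1/(4+\epsilon)$ guarantee for a variant, $R$-RevMax, in which the capacity constraint is softened. This leaves open how well RevMax itself can be approximated. They also ask whether it remains NP-hard when each item forms its own class.

We settle both questions. Let $m$ be the number of users and $q$ the smallest capacity, truncated at $m$. Our contributions are as follows.

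- We strengthen NP-hardness to optimal inapproximability. For all fixed $1\le q\le m$, the ratio $1-e^{-q/m}+\epsilon$ is NP-hard to achieve, even with one recommendation per user and time step. The reduction uses a polynomially long horizon. Consequently, general RevMax has no constant-factor approximation unless P = NP (§3).
- We give a deterministic $(1-\epsilon)(1-e^{-q/m})$-approximation for all instances. Its running time is polynomial for fixed $\epsilon$. It cannot rely on submodularity, which we show to fail (§4).
- For a single item class, the threshold is $q/m$. Hardness here holds with any fixed common saturation factor in $(0,1)$ (§5.1).
- For bounded class size or bounded horizon, we achieve $1-1/e-\epsilon$. The ratio $1-1/e+\epsilon$ is NP-hard for singleton classes, and also for a constant horizon depending on $\epsilon$ (§5.2).

## 2. Background and Related Work

The closest work is [15]. We know of no later approximation guarantee or inapproximability result for RevMax. Repeated offers have been studied in other choice models, for example by Fata et al. [7] with inventories and by Tang and Yuan [18] with patience costs. Those models do not have the slowly decaying memory of RevMax.

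The guarantee stated in [15] for $R$-RevMax applies the algorithm of Lee et al. [14] for non-monotone submodular maximization over a matroid. The ratio for that problem has since been improved, for instance to $0.401$ by Buchbinder and Feldman [3]. Feldman and Kuhnle [10] show that efficient value-oracle algorithms cannot exceed $8/17$. Example 1 below shows that none of these algorithms' guarantees applies to the revenue function. When every capacity is at least $m$, RevMax and $R$-RevMax coincide, and our results give both the threshold $1-1/e$. We give no algorithm for $R$-RevMax with smaller capacities.

Our techniques are closer to welfare maximization. Rounding a configuration linear program by independent sampling is due, for fractionally subadditive valuations, to Dobzinski and Schapira [6] and Feige [9]. Mirrokni et al. [16] prove strong lower bounds for such valuations in the value-query model, whereas our instances are explicit. We use Feige's partition systems [8] and a first-order form of long-code decoding [2, 11]. The reduction for singleton classes follows the idea of Khot et al. [12]. The new ingredient in our main reduction is a schedule that uses saturation to compose the coverage gap with the long-code gap.

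Our algorithm also needs a short summary of a user's memory. Cohen and Strauss [4] studied time-decaying sums in data streams, building on the histograms of Datar et al. [5]. Kopelowitz and Porat [13] showed that logarithmic space suffices for polynomial decay. Lemma 3 is a version of that fact, proved in the form we need.

## 3. Revenue Maximization and Its Hardness

### 3.1 Problem Setting

We use the model of [15]. There is a set $U$ of $m$ users, a set $I$ of items partitioned into *classes*, a horizon $[T]=\{1,\dots,T\}$, and a display limit $1\le k\le |I|$. Item $i$ has an integer capacity $q_i\ge1$, prices $p(i,t)\ge0$, and a saturation factor $\beta_i\in[0,1]$. Each triple $z=(u,i,t)$ has a primitive adoption probability $a(z)\in[0,1]$. All numbers are rational and listed explicitly. We write $N=|U||I|T$ and use the convention $0^0=1$. A *strategy* is a set $S$ of triples.

**Definition 1 (Revenue).** The *rivals* of $z=(u,i,t)\in S$ are the other triples $(u,j,\tau)\in S$ with $j$ in the class of $i$ and $\tau\le t$. The *memory* $M_S(z)$ is the sum of $1/(t-\tau)$ over the rivals with $\tau<t$. Define
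$$
r_S(z)=p(i,t)\,a(z)\,\beta_i^{M_S(z)}\prod_{z'\text{ rival of }z}(1-a(z')),\qquad \mathit{Rev}(S)=\sum_{z\in S}r_S(z).
$$
We call the power of $\beta_i$ the *saturation discount* and the product the *competition discount*.

**Problem 1 (RevMax).** A strategy is *valid* if it has at most $k$ triples for each pair $(u,t)$ and recommends each item $i$ to at most $q_i$ distinct users over the whole horizon. Find a valid strategy of maximum revenue. We denote this maximum by OPT.

Deleting triples never hurts those that remain [15, Lemma 1], as is immediate from the definition:
$$
r_{S'}(z)\ge r_S(z)\qquad\text{whenever } z\in S'\subseteq S. \tag{1}
$$

### 3.2 Hardness of Approximation

**Theorem 1.** *Fix integers $1\le q\le m$ and $\epsilon>0$. It is NP-hard to approximate RevMax within $1-e^{-q/m}+\epsilon$ on instances with $m$ users, all capacities equal to $q$, display limit $k=1$, and prices constant in time.*

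We reduce from Label Cover. An instance is a biregular bipartite graph with sides $W$ and $V$, together with a map $\pi_{wv}:\mathbb Z_L\to[R]$ for each edge $wv$. A labeling $\sigma$ assigns labels from $\mathbb Z_L$ to $W$ and from $[R]$ to $V$. It satisfies $wv$ if $\pi_{wv}(\sigma(w))=\sigma(v)$. We write $\partial v$ and $\partial w$ for neighborhoods and $d$ for the degree on $V$. We use the following consequence of the PCP theorem [1] and parallel repetition [17], applied to the regular formulas of [8].

**Fact 1.** *For every integer $h\ge1$, a 3SAT formula of size $n$ can be transformed in time $n^{O(h)}$ into a Label Cover instance whose degrees and label sets have size $2^{O(h)}$. If the formula is satisfiable (YES), some labeling satisfies every edge. Otherwise (NO), every labeling satisfies at most a fraction $\delta=2^{-\Omega(h)}$ of the edges.*

We derive two set systems from the instance. The first creates competition for display slots, and the second creates competition for items.

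**Elements.** Let $Y$ consist of the *elements* $(v,y)$ with $v\in V$ and $y:[R]\to\partial v$. Put
$$
A(w,\ell)=\{(v,y): v\in\partial w,\ y(\pi_{wv}(\ell))=w\}.
$$
By biregularity, each such set has size $|Y|/|W|$. If $\sigma$ satisfies all edges, the sets $A(w,\sigma(w))$ partition $Y$, because $(v,y)$ lies only in the one with $w=y(\sigma(v))$.

The next lemma is Feige's coverage bound [8], stated for families of arbitrary size.

**Lemma 1.** *For every $\eta>0$ and all sufficiently small $\delta$, the following holds in the NO case. For every $F\subseteq W\times\mathbb Z_L$, the sets $A(w,\ell)$ with $(w,\ell)\in F$ cover at most a fraction $1-e^{-|F|/|W|}+\eta$ of $Y$.*

*Proof.* Choose $K$ with $e^{-K}\le\eta/3$, and then $Q$ with $K^2/Q\le\eta/3$. Let $F_w=\{\ell:(w,\ell)\in F\}$. Call $w$ *light* if $|F_w|\le Q$ and *heavy* otherwise.

Fix $v$, and let $\lambda_v$ be the average of $|F_w|$ over $w\in\partial v$. Let $b_{vj}$ be the fraction of $w\in\partial v$ with $j\in\pi_{wv}(F_w)$. Split it as $b'_{vj}+b''_{vj}$, the contributions of light and heavy vertices. Then $\sum_jb_{vj}\le\lambda_v$. Since $0\le e^{-b}-(1-b)\le b^2/2$, the uncovered fraction of the elements at $v$ is
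$$
\prod_j(1-b_{vj})\ \ge\ e^{-\lambda_v}-\tfrac12\sum_jb_{vj}^2\ \ge\ e^{-\lambda_v}-\sum_j(b'_{vj})^2-\sum_j(b''_{vj})^2 .
$$
If $\lambda_v\le K$, at most a fraction $K/Q$ of $\partial v$ is heavy, so the last sum is at most $K^2/Q$. If $\lambda_v>K$, then $1\le 1-e^{-\lambda_v}+\eta/3$. In either case, the covered fraction at $v$ is at most
$$
1-e^{-\lambda_v}+\eta/3+\sum_j(b'_{vj})^2 .
$$

Label each light $w$ with a uniform member of $F_w$, if there is one. Independently, give $v$ the label $j$ with probability at least $b'_{vj}/Q$. This is possible because $\sum_jb'_{vj}\le Q$. The expected fraction of satisfied edges is at least $\mathbb E_v\sum_j(b'_{vj})^2/Q^2$. Hence $\mathbb E_v\sum_j(b'_{vj})^2\le Q^2\delta$, which is at most $\eta/3$ for small $\delta$. Finally, $\mathbb E_v\lambda_v=|F|/|W|$, and the lemma follows by concavity. ∎

**Tokens.** Put $\theta=q/m$. Let $\mathcal X$ be the set of maps from $[R]$ to the $q$-element subsets of $U$. A *token* is a pair $(v,x)\in V\times\mathcal X$. Put
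$$
B(u,w,\ell)=\{(v,x):v\in\partial w,\ u\in x(\pi_{wv}(\ell))\}.
$$
These sets have a common size $\nu$. An *allocation* gives each token at most $q$ owners in $U$. If $\sigma$ satisfies all edges, the *canonical allocation* gives $(v,x)$ to the users in $x(\sigma(v))$. Every user $u$ then owns all of $B(u,w,\sigma(w))$, for every $w$.

For an arbitrary allocation, let $\alpha(u,w)$ be the maximum over $\ell$ of the fraction of $B(u,w,\ell)$ owned by $u$.

**Lemma 2.** *In the NO case, every allocation has $\mathbb E_{u,w}\,\alpha(u,w)\le\theta+\sqrt{m\delta}$. This remains true if $\mathcal X$ is replaced by any multiset of maps whose coordinates are uniform and pairwise independent.*

*Proof.* Fix $u$. Let $g_v(x)$ indicate that $u$ owns $(v,x)$, and let $\mu_{uv}=\mathbb E_x g_v(x)$. The functions
$$
\chi_j(x)=\mathbf 1[u\in x(j)]/\theta-1
$$
are pairwise orthogonal, with $\mathbb E\chi_j^2=1/\theta-1\le m$. By Bessel's inequality, the numbers $c_{vj}=\mathbb E[g_v\chi_j]$ satisfy $\sum_jc_{vj}^2\le m$.

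Let $\ell_w$ attain $\alpha(u,w)$. Since $\mathbb E[g_v\mid u\in x(j)]=\mu_{uv}+c_{vj}$, we have
$$
\mathbb E_w\,\alpha(u,w)=\mathbb E_v\,\mu_{uv}+\mathbb E_{wv}\,c_{v,\pi_{wv}(\ell_w)},
$$
where the last average is over edges. Label $w$ with $\ell_w$, and give $v$ the label $j$ with probability at least $c_{vj}^2/m$. Soundness gives $\mathbb E_{wv}\,c_{v,\pi_{wv}(\ell_w)}^2\le m\delta$. By Cauchy–Schwarz, the last term in the display is at most $\sqrt{m\delta}$. Now average over $u$, using $\sum_u\mu_{uv}\le q$. ∎

In all our reductions, certain triples are *candidates* and have a common adoption probability $\gamma$. All other triples have probability zero. By (1), it suffices to consider strategies consisting of candidates.

*Proof of Theorem 1.* Fix a small $\eta$ with $1/\eta$ an integer. Apply Fact 1 with a constant $\delta$ small enough that Lemma 1 holds and $\sqrt{m\delta}\le\eta$. Then $L,R,d,\nu$ are constants, as are
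$$
J=L^2,\qquad P=J^2/\eta .
$$

**Items.** There are $C=J|W|$ classes, indexed by $c=(w,s_1,s_2)\in W\times\mathbb Z_L^2$. For each *phase* $f\in[P]$, each class contains a separate copy of every token. These copies are the items, and each has capacity $q$.

**Slots.** A *cell* is a tuple $(u,b,o,f)$ consisting of a user $u$, a *block* $b\in W$, an *option* $o=(o_1,o_2)\in\mathbb Z_L^2$, and a phase $f$. There are $\Phi=m|W|JP$ cells. Each cell consists of *slots*, which will be time steps of its user.

For a class $c=(w,s_1,s_2)$, write $A_{c,o}=A(w,o_1-s_1)$. Given $o$, an element belongs to $A_{c,o}$ for at most $dJ$ classes. A *seed* is a pair $(\mathbf y,\xi)\in Y\times[\nu]^{dJ}$. Let $n_0$ be the number of seeds. For an integer $\Gamma$ chosen below, a cell of phase $f$ has $n_f=n_0\Gamma^f$ slots, with $\Gamma^f$ slots for each seed.

A slot of $(u,b,o,f)$ with seed $(\mathbf y,\xi)$ has one candidate for each class $c$ with $\mathbf y\in A_{c,o}$. Order these classes arbitrarily. For the $j$-th class $c=(w,s_1,s_2)$, the candidate item is its phase-$f$ copy of the $\xi_j$-th token of $B(u,b,o_2-s_2)$. This construction has two properties.

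- **(P1)** Each class has a candidate in a fraction $1/|W|$ of the slots of a cell.
- **(P2)** In a uniformly random slot of a cell, $\mathbf y$ is uniform. Given $\mathbf y$, the candidates of different classes are independent and uniform in their respective sets $B$.

**Timing.** Let $\Lambda=2+\lceil\ln(2n_P)\rceil$, and let $\Gamma\ge2$ be the least integer with
$$
\Gamma\ge \Lambda CJP/\eta^3 .
$$
Since $\Lambda$ grows only logarithmically with $\Gamma$, this integer exists and is polynomially bounded. Put $Z=\Lambda n_P/\eta$.

Order the blocks and the options arbitrarily. On each user's timeline, a block consists of $JP$ consecutive windows of length $Z$, one for each cell. The windows are sorted first by option and then by increasing phase. The slots of a phase-$f$ cell lie at offsets $Z/n_f,\,2Z/n_f,\dots,Z$ in its window. Consecutive blocks are separated by $2|W|n_PZ$ idle steps. This determines $T$.

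**Parameters.** Set $k=1$ and $\gamma=\eta/T$. An item of phase $f$ has price $1/(\gamma n_f)$ and saturation factor $2^{-n_P/n_f}$. The instance has polynomial encoding length. A candidate of phase $f$ earns $1/n_f$ before discounts, so each cell earns at most $1$. At memory $M$, its saturation discount is
$$
2^{-\eta ZM/(\Lambda n_f)}. \tag{2}
$$

**Claim.** *In the YES case, $\mathrm{OPT}\ge(1-\eta)^2\Phi$. In the NO case, $\mathrm{OPT}\le(1-e^{-\theta}+5\eta)\Phi$.*

**(YES).** Let $\sigma$ satisfy all edges. For each user and each block $b$, let class $(w,s_1,s_2)$ choose the option $(s_1+\sigma(w),\,s_2+\sigma(b))$. Recommend all candidates of the class in that option, in all phases.

Each option is chosen by exactly one class for each $w$, and that class has $A_{c,o}=A(w,\sigma(w))$. These sets partition $Y$, so every slot receives exactly one recommendation. User $u$ receives only copies of tokens from the sets $B(u,b,\sigma(b))$, which it owns in the canonical allocation. The strategy is therefore valid.

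Consider a recommended triple of phase $f$. Its rivals in the same block lie in phases at most $f$ of the same option. There are at most $2n_f$ of them, at distinct multiples of $Z/n_f$ before it. They contribute at most $(n_f/Z)(1+\ln(2n_f))$ to its memory. Earlier blocks contain at most $2|W|n_P$ rivals and contribute at most $1/Z$. The memory is thus at most $\Lambda n_f/Z$, so (2) is at least $2^{-\eta}\ge1-\eta$. The competition discount is at least $(1-\gamma)^T\ge1-\eta$. Every cell earns at least $(1-\eta)^2$.

**(NO).** Let $S$ be a valid strategy. In a cell $(u,b,o,f)$, call a class

- *active* if $S$ has at least $\eta n_f/C$ triples of that class in the cell;
- *blocked* if it is active in some cell $(u,b,o',f')$ with $o'<o$ and $f'>f$;
- *live* if it is active and not blocked.

We bound the revenue of four kinds of triples, which together exhaust $S$.

*Case 1: the class is not active in the triple's cell.* Each such class earns at most $\eta/C$ in the cell. The total is at most $\eta\Phi$.

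*Case 2: the class is blocked in the triple's cell.* The triple has at least $\eta\Gamma n_f/C$ earlier rivals within distance $JPZ$. By the choice of $\Gamma$, its discount (2) is at most
$$
2^{-\eta^2\Gamma/(\Lambda CJP)}\le2^{-1/\eta}\le\eta .
$$
The total is again at most $\eta\Phi$.

*Case 3: the class is live in the triple's cell and in another cell with the same user, block and phase.* Fix $u$, $b$ and a class $c$. If $c$ is live at $(o,f)$ and at $(o',f')$ with $f<f'$, then $o\le o'$, since otherwise it would be blocked at $(o,f)$. The live options therefore move monotonically as the phase increases. Hence at most $J-1$ phases have more than one live option. By (P1), class $c$ earns at most $J^2/|W|$ in these phases. Summing over $u,b,c$ gives at most $m|W|J^3=\eta\Phi$.

*Case 4: the triple's option is the only live option of its class for that user, block and phase.* Say that $u$ owns an item if $S$ recommends it to $u$. For each class $c$ and phase $f$, this defines an allocation of tokens. Let $\alpha_{c,f}(u,b)$ be the corresponding quantity from Lemma 2.

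Fix $u,b,f$, and let $\mathcal C_o$ be the set of classes whose only live option is $o$. These sets are disjoint. A slot of $(u,b,o,f)$ can hold a Case 4 triple only if $u$ owns the candidate of some class in $\mathcal C_o$. By (P2), the fraction of such slots is at most
$$
\mathbb E_{\mathbf y}\Big[1-\prod_{c\in\mathcal C_o:\ \mathbf y\in A_{c,o}}\big(1-\alpha_{c,f}(u,b)\big)\Big].
$$
This is the expected fraction of $Y$ covered when each $c\in\mathcal C_o$ independently contributes $A_{c,o}$ with probability $\alpha_{c,f}(u,b)$. By Lemma 1 and Jensen's inequality, it is at most
$$
1-\exp\Big(-\frac1{|W|}\sum_{c\in\mathcal C_o}\alpha_{c,f}(u,b)\Big)+\eta .
$$
Averaged over the $J$ options, the normalized sum in the exponent is at most $\frac1C\sum_c\alpha_{c,f}(u,b)$. Averaged further over $u,b,f$, it is at most $\theta+\eta$ by Lemma 2. By concavity, Case 4 earns at most
$$
(1-e^{-\theta-\eta}+\eta)\Phi\le(1-e^{-\theta}+2\eta)\Phi .
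$$

Adding the four cases proves the claim. Taking $\eta$ sufficiently small proves the theorem. ∎

## 4. Structural Analysis & Approximation Algorithm

We now match Theorem 1. For an arbitrary instance, put $q=\min\{m,\min_iq_i\}$ and $\theta=q/m$. Neither $m$ nor $q$ needs to be constant.

**Theorem 2.** *For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds a valid strategy with revenue at least $(1-\epsilon)(1-e^{-\theta})\,\mathrm{OPT}$.*

We first explain why submodular maximization is unavailable. We then replace revenue by a surrogate that is a path weight in a graph of polynomial size. Finally, we round a flow in these graphs.

### 4.1 Failure of Submodularity

**Example 1 (Increasing Marginal Revenue).** Take one user and one item, with $T=3$ and $\beta=1$. All adoption probabilities are $1/2$, and the prices are $1,1,10$. Identifying triples with their times,
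$$
\mathit{Rev}(\{3\})=5,\qquad \mathit{Rev}(\{1,3\})=\mathit{Rev}(\{2,3\})=3,\qquad \mathit{Rev}(\{1,2,3\})=2 .
$$
Adding triple $1$ changes the revenue of $\{3\}$ by $-2$, but changes that of the larger set $\{2,3\}$ by $-1$. Hence $\mathit{Rev}$ is not submodular.

This contradicts Theorem 2 of [15]. Its proof assumes that a new triple causes at least as much loss in a larger strategy. In a larger strategy, however, the affected triples may already be discounted and so have less to lose. Since the example has one user, it applies to $R$-RevMax as well.

### 4.2 A Surrogate for Revenue

Fix $\eta\in(0,1/4)$ with $1/\eta$ an integer. A *history* at time $t\le N$ is a list of positive integer times $\tau_1\le\dots\le\tau_n\le t$, where $n\le N$. Its memory at the next step is $M=\sum_j1/(t+1-\tau_j)$.

**Lemma 3.** *Histories can be summarized by sketches with the following properties, all operations taking polynomial time.*

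1. *There are $(2N)^{O(1/\eta)}$ sketches.*
2. *The sketch at time $t+1$ is determined by the sketch at time $t$ and the number of events at time $t+1$.*
3. *The sketch determines a number $\widehat M$ with $M\le\widehat M\le(1+\eta)M$.*

*Proof.* Let $K=8/\eta$ and $\zeta=2/K$. Let $G(n)$ consist of those $g\in[n]$ for which some $h\ge0$ satisfies $2^h\mid g$ and $n-g\le K2^h$. For $n\ge1$, it contains $n$ and has at most $(K+1)(1+\log_2n)$ members.

For $j\in[n]$, let $\langle j\rangle_n$ be the least member of $G(n)$ that is at least $j$. For $n'\ge n$, the definition gives
$$
G(n')\cap[n]\subseteq G(n),\qquad\text{and hence}\qquad \langle j\rangle_{n'}=\langle\langle j\rangle_n\rangle_{n'} . \tag{3}
$$
We also have
$$
\langle j\rangle_n-j\le\zeta(n-j). \tag{4}
$$
Indeed, if $n-j\le K$ then $j\in G(n)$. Otherwise, choose $h$ with $K2^{h-1}<n-j\le K2^h$. Rounding $j$ up to a multiple of $2^h$ moves it by less than $2^h<\zeta(n-j)$ and gives a member of $G(n)$.

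The sketch consists of $t$, $n$, and the values $\langle\tau_j\rangle_t$ for $j\in G(n)$. These values form a nondecreasing sequence in $G(t)$. Given $t$ and $n$, there are at most $2^{|G(n)|+|G(t)|}$ such sequences, which proves property 1.

By (3), every old index needed at time $t+1$ is already stored, and its new rounded time follows from the stored one. All new indices have time $t+1$. This proves property 2.

For property 3, define
$$
\widehat M=\sum_{j=1}^n\frac1{t+1-\langle\tau_{\langle j\rangle_n}\rangle_t}.
$$
Both roundings move times forward, so $\widehat M\ge M$. Put $g_j=1/(t+1-\tau_j)$, a nondecreasing sequence. Applying (4) to times gives $\widehat M\le(1-\zeta)^{-1}\sum_jg_{\langle j\rangle_n}$.

Applying (4) to indices shows that $\langle j\rangle_n\ge j_0$ implies $n-j\le(n-j_0)/(1-\zeta)$. Thus at most $(n-j_0+1)/(1-\zeta)$ indices $j$ have $\langle j\rangle_n\ge j_0$. Since $g$ is a nonnegative combination of the indicators $\mathbf 1[j\ge j_0]$, it follows that $\sum_jg_{\langle j\rangle_n}\le M/(1-\zeta)$. Finally, $(1-\zeta)^{-2}\le1+\eta$. ∎

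For $z=(u,i,t)\in S$, let $\widehat M_S(z)$ be this estimate for the history of $u$ and the class of $i$ at time $t-1$.

We also discretize the competition discount. Put $\rho=1-\eta/N$ and $H=\lceil(N/\eta)\ln(N/\eta)\rceil$. Let $\varphi(h)=\rho^h$ for $0\le h\le H$, and $\varphi(h)=0$ for $h>H$. Let $h(z)\le H+1$ be the least nonnegative integer with $\varphi(h(z))\le1-a(z)$. Finally, let $\psi$ be the largest revenue of a single triple, so that $\psi\le\mathrm{OPT}$.

**Definition 2 (Surrogate Weight).** The *weight* $\omega_S(z)$ of $z=(u,i,t)\in S$ is
$$
p(i,t)\,a(z)\,\beta_i^{\widehat M_S(z)}\ \varphi\Big(\sum_{z'\text{ rival of }z}h(z')\Big),
$$
rounded down to a nonnegative rational by a fixed polynomial-time procedure, with additive error at most $\eta\psi/N$. Put $\omega(S)=\sum_{z\in S}\omega_S(z)$.

A small relative error in memory can change the saturation discount by a large factor. The next lemma compensates by deleting a few triples at random.

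**Lemma 4.** *Always $\omega_S(z)\le r_S(z)$. Moreover, some valid strategy $S^\circ$ has $\omega(S^\circ)\ge(1-4\eta)\mathrm{OPT}$.*

*Proof.* The first statement follows from $\widehat M\ge M$ and $\varphi(h+h')\le\varphi(h)\varphi(h')$.

Minimality of $h(z')$ gives $\rho^{h(z')}\ge\rho(1-a(z'))$. Also $\varphi(h)\ge\rho^h-\rho^H$, $\rho^N\ge1-\eta$, and $\rho^H\le\eta/N$. Therefore, over any set of triples,
$$
\varphi\Big(\sum h(z')\Big)\ge(1-\eta)\prod(1-a(z'))-\eta/N. \tag{5}
$$

Let $S^*$ be optimal. Form $S$ by keeping each of its triples independently with probability $1/(1+\eta)$. Then $S$ is valid. Conditioned on $z\in S$,
$$
\mathbb E\,\widehat M_S(z)\le(1+\eta)\,\mathbb E\,M_S(z)=M_{S^*}(z).
$$
The function $x\mapsto\beta_i^x$ is convex and nonincreasing on $[0,\infty)$, including when $\beta_i=0$. Every rival of $z$ in $S$ is also a rival in $S^*$. Jensen's inequality and (5) give
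$$
\mathbb E[\omega_S(z)\mid z\in S]\ge(1-\eta)\,r_{S^*}(z)-2\eta\psi/N .
$$
Summing over $z$ yields $\mathbb E\,\omega(S)\ge\frac{1-3\eta}{1+\eta}\mathrm{OPT}\ge(1-4\eta)\mathrm{OPT}$. ∎

A *plan* for user $u$ and class $c$ is a set of their triples with at most $k$ at each time. The weight of a triple in a strategy depends only on the plan containing it.

**Lemma 5.** *For each $u$ and $c$, one can build in polynomial time an acyclic digraph $D_{u,c}$ whose source–sink paths correspond to the plans $S$. Each arc carries at most one weighted triple, and the path of $S$ carries exactly the triples $z\in S$, with weights $\omega_S(z)$.*

*Proof.* A main node records a time $t$, the sketch at time $t$, and the sum $h\le N(H+1)$ of the values $h(z)$ chosen so far. The source is the empty state at time $0$. All main nodes at time $T$ lead to the sink.

From a main node at time $t-1$, branch on the number $n\le k$ of triples to be chosen at time $t$ and on the new sum $h'$. These guesses fix the weight of every possible triple $z$ at time $t$: the old sketch gives $\widehat M$, and the sum over its rivals is $h'-h(z)$.

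Now pass through the items of $c$, taking or skipping each one. Record the number taken and the running sum, never letting them exceed $n$ and $h'$. Allow an exit to the next main node only if both guesses are met exactly. Lemma 3 determines the new sketch and bounds the size of the graph by a polynomial. ∎

### 4.3 Rounding and the Approximation Guarantee

We use a standard type of contention bound (compare [6, 9]), in a form that allows several requests per agent.

**Lemma 6.** *Suppose independent agents each submit at most $\kappa$ requests with nonnegative weights, and the expected total number of requests is at most $\theta\kappa$. Keeping the $\kappa$ heaviest requests retains, in expectation, at least a fraction $(1-e^{-\theta})/\theta$ of the expected total weight.*

*Proof.* Fix $x\ge0$. Let $\kappa X_j$ be the number of requests of agent $j$ with weight above $x$. Then $X_j\in[0,1]$ and $\lambda=\sum_j\mathbb EX_j\le\theta$. By independence and concavity,
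$$
\mathbb E\min\Big\{1,\sum_jX_j\Big\}\ \ge\ 1-\prod_j(1-\mathbb EX_j)\ \ge\ 1-e^{-\lambda}\ \ge\ \frac{1-e^{-\theta}}{\theta}\,\lambda .
$$
Multiply by $\kappa$ and integrate over $x$. ∎

*Proof of Theorem 2.* Choose $\eta\le\epsilon/4$, and consider the following algorithm.

1. Solve a linear program with one unit source–sink flow in each $D_{u,c}$. Maximize the total weight, subject to the following constraint for each $(u,t)$: the total flow on arcs carrying triples $(u,\cdot,t)$ is at most $k$.
2. Decompose each flow into polynomially many paths. Independently for each $(u,c)$, sample a plan according to this decomposition.
3. Arrange the users in a cycle. Independently assign each item to a uniformly random interval of $q$ consecutive users. Delete each sampled triple whose item is not assigned to its user.
4. At each $(u,t)$, keep the $k$ heaviest remaining triples, using their weights in the sampled plans.

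Steps 3 and 4 enforce the capacity and display constraints. By (1) and Lemma 4, the revenue of the output is at least its retained weight. The strategy $S^\circ$ gives feasible flows, so the optimum LP of step 1 satisfies $\mathrm{LP}\ge(1-4\eta)\mathrm{OPT}$.

Each sampled triple survives step 3 with probability $\theta$. The expected surviving weight is therefore $\theta\,\mathrm{LP}$, and the expected number of survivors at $(u,t)$ is at most $\theta k$. Different classes use disjoint random choices, and each contributes at most $k$ triples at $(u,t)$. Apply Lemma 6 at every $(u,t)$, with the classes as agents. The expected retained weight is at least $(1-e^{-\theta})\mathrm{LP}$.

It remains to remove the randomness. The random choices are independent and have supports of polynomial size. Fix any subset of them, a pair $(u,t)$, and a threshold $x$. The number of survivors at $(u,t)$ with weight above $x$ is a sum of independent counts, one for each class. Given the plan of that class, its count is a sum of independent Bernoulli variables. The distribution of the total can therefore be computed by convolution. Only polynomially many thresholds matter, so the conditional expectation of the retained weight can be computed exactly in polynomial time. Fix the choices one at a time without decreasing it. ∎

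## 5. Extensions to Restricted Instances

The reduction in §3.2 uses many large classes, very small saturation factors, and a long horizon. We now examine what happens when these features are restricted.

### 5.1 One Class and a Fixed Saturation Factor

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and a rational $\beta\in(0,1)$, and consider instances with one item class.*

1. *There is a deterministic polynomial-time $(1-\epsilon)\theta$-approximation, for arbitrary saturation factors.*
2. *For fixed $1\le q\le m$, the ratio $q/m+\epsilon$ is NP-hard with $m$ users, all capacities $q$, and all saturation factors $\beta$.*
3. *If $m$ is part of the input, no polynomial-time algorithm has ratio $2^{-(\log N)^{1-\epsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. This holds with unit capacities and all saturation factors $\beta$.*

*Proof.* For part 1, step 4 of the algorithm deletes nothing when there is one class. The retained weight is thus at least $\theta\,\mathrm{LP}$.

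For part 2, take $\Gamma$ copies of every token as items, and set $k=\Gamma\nu$. Each block $b\in W$ has $L$ consecutive time steps, indexed by labels. Consecutive blocks are separated by $Z$ idle steps. At step $\ell$ of block $b$, the candidates of user $u$ are the $k$ copies of tokens in $B(u,b,\ell)$. Set $\gamma=\eta/(kT)$ and all prices to $1/(\gamma k)$. Choose $\Gamma$ and then $Z$ so that
$$
\beta^{\eta k/L^2}\le\eta/L,\qquad \beta^{k|W|/Z}\ge1-\eta .
$$
Both can be taken polynomial in $L$, $\nu$, $|W|$ and $1/\eta$.

In the YES case, recommend all candidates at step $\sigma(b)$ of each block $b$. The canonical allocation shows that this is valid. Every memory is at most $k|W|/Z$, so the revenue is at least $(1-\eta)^2m|W|$.

In the NO case, fix a valid strategy, a user $u$ and a block $b$. Consider the first step of the block at which $u$ receives at least $\eta k/L$ items. The preceding steps, or the whole block if there is no such step, earn at most $\eta$. Later steps have memory at least $\eta k/L^2$ and together earn at most $\eta$. The step itself earns at most the average of $\alpha(u,b)$ over the $\Gamma$ allocations induced by the strategy. By Lemma 2, the revenue is at most
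$$
(\theta+\sqrt{m\delta}+2\eta)\,m|W| .
$$
Small constants $\eta$ and $\delta$ give part 2.

For part 3, apply Fact 1 with $h=\lceil\log n\rceil^{\lceil1/\epsilon\rceil}$. Take $q=1$, a prime $m$ between $\delta^{-1/3}/2$ and $\delta^{-1/3}$, and $\eta=1/m$. Identify $U$ with $\mathbb F_m$ and $[R]$ with a subset of $\mathbb F_m^{\lceil\log_mR\rceil}$. Let $\mathcal X$ consist of the affine functions on this space. There are at most $m^2R$ of them, and their values at distinct points are uniform and pairwise independent.

The reduction of part 2 now has size $N=n^{O(h)}$ and gap $O(1/m)=2^{-\Omega(h)}$. Since $(\log N)^{1-\epsilon}=o(h)$, an algorithm with the stated ratio would decide 3SAT in quasi-polynomial time. ∎

### 5.2 Small Classes and Short Horizons

**Theorem 4.** *Fix $\epsilon>0$.*

1. *For every fixed $s$, there is a deterministic polynomial-time $(1-1/e-\epsilon)$-approximation for instances in which every class has at most $s$ items, and for instances with $T\le s$. Capacities are arbitrary.*
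2. *The ratio $1-1/e+\epsilon$ is NP-hard when every class is a single item, even with $k=q_i=\beta_i=1$. It is also NP-hard, for unrestricted classes, when $T$ is a sufficiently large constant depending on $\epsilon$.*

*Proof.* **Algorithm for small classes.** Build one digraph for each class $c$. It passes through the users in order and records how many users have received each item of $c$. There are at most $(m+1)^s$ such records. For each user $u$, branch on a subset of $c$ that can be assigned to $u$ without exceeding a capacity. Then traverse a copy of $D_{u,c}$ from which the arcs carrying other items have been removed.

Every path respects the capacities, and the restriction of $S^\circ$ to $c$ is carried by a path. Run the algorithm of §4.3 with one flow per class, omitting step 3. Lemma 6 with $\theta=1$ gives weight at least $(1-1/e)(1-4\eta)\mathrm{OPT}$.

**Algorithm for short horizons.** Build one digraph for each user. It passes through the classes and records how many display positions have been used at each time, allowing at most $k$. There are at most $(k+1)^T$ such records.

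On entering a class, guess for every time step both the number of its triples and the sum of their values $h(z)$. For fixed $T$ there are polynomially many guesses, and they determine all surrogate weights in the class. Pass through its items, choosing a subset of $[T]$ for each item on a single arc. Verify the guesses with running totals, as in Lemma 5. The paths are exactly the user's strategies that respect the display limit.

Choose unit flows of maximum total weight such that, for each item $i$, the total flow on arcs recommending $i$ is at most $q_i$. Again $S^\circ$ is feasible. Sample one path per user. A user's request for $i$ has the total weight of its sampled triples for $i$. Keep the $q_i$ heaviest requests and delete the triples of the others. Lemma 6 with $\kappa=q_i$ and $\theta=1$ gives the same bound as before.

In both algorithms, (1) and Lemma 4 convert weight to revenue. The derandomization of §4.3 applies because the agents are independent and have explicit distributions of polynomial support.

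**Hardness for singleton classes.** Fix $\eta$, and take a constant $\delta$ as in Lemma 1. In this reduction and the next, set $\gamma=\eta/|Y|$, all prices to $1/\gamma$, and all capacities to $1$.

Let the users be $\mathbb Z_L$, the items be $W\times\mathbb Z_L$, and the time steps be the elements of $Y$. Set $k=\beta_i=1$. Item $(w,j)$ is a candidate for user $u$ at the times in $A(w,u-j)$.

In the YES case, give $(w,j)$ to user $j+\sigma(w)$ at all its candidate times. Every user then receives exactly one item at every time, and the revenue is at least $(1-\eta)L|Y|$. In the NO case, Lemma 1 shows that a user who receives $n_u$ distinct items earns at most $(1-e^{-n_u/|W|}+\eta)|Y|$. Since $\sum_un_u\le L|W|$, concavity bounds the revenue by $(1-1/e+\eta)L|Y|$.

**Hardness for a constant horizon.** Let the users be $W$, and let the time steps be the $L$ labels. The items are the elements of $Y$, in one class, with $\beta_i=0$ and $k=|Y|$. The candidates of user $w$ at time $\ell$ are the items in $A(w,\ell)$.

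In the YES case, recommending $A(w,\sigma(w))$ to $w$ at time $\sigma(w)$ earns at least $(1-\eta)|Y|$. In any strategy, a user earns only at the first time step at which it receives a recommendation. The revenue is therefore at most the size of a union of $|W|$ sets $A(w,\ell)$. In the NO case, Lemma 1 bounds this by $(1-1/e+\eta)|Y|$. ∎

## 6. Conclusions and Future Work

Unless P = NP, the approximation threshold of RevMax with $m$ users and capacities at least $q$, where $q\le m$, is exactly $1-e^{-q/m}$. The dependence on $q/m$ requires both large classes and long horizons, since bounding either one gives a $(1-1/e-\epsilon)$-approximation.

Several questions remain. Our general algorithm uses graphs of size $(2N)^{O(1/\epsilon)}$, so a practical algorithm with the same guarantee would be valuable. The threshold for a particular small horizon, such as $T=7$, is unknown. Finally, the approximability of $R$-RevMax with binding capacities is open. Theorem 1 with $q=m$ excludes ratios above $1-1/e$, while Example 1 leaves its previously stated guarantee without a proof.

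## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[2] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 27(3), 1998.

[3] N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. In *STOC*, 2024.

[4] E. Cohen and M. Strauss. Maintaining time-decaying stream aggregates. In *PODS*, 2003.

[5] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 31(6), 2002.

[6] S. Dobzinski and M. Schapira. An improved approximation algorithm for combinatorial auctions with submodular bidders. In *SODA*, 2006.

[7] E. Fata, W. Ma, and D. Simchi-Levi. Multi-stage and multi-customer assortment optimization with inventory constraints. arXiv:1908.09808, 2019.

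[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[9] U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.*, 39(1), 2009.

[10] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

[11] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4), 2001.

[12] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica*, 52(1), 2008.

[13] T. Kopelowitz and E. Porat. Improved algorithms for polynomial-time decay and time-decay with additive error. In *ICTCS*, 2005.

[14] J. Lee, V. S. Mirrokni, V. Nagarajan, and M. Sviridenko. Maximizing nonmonotone submodular functions under matroid or knapsack constraints. *SIAM J. Discrete Math.*, 23(4), 2010.

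[15] W. Lu, S. Chen, K. Li, and L. V. S. Lakshmanan. Show me the money: dynamic recommendations for revenue maximization. *PVLDB*, 7(14):1785–1796, 2014. Full version, whose numbering we follow: arXiv:1409.0080.

[16] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*, 2008.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[18] S. Tang and J. Yuan. Assortment optimization with repeated exposures and product-dependent patience cost. arXiv:2002.05321, 2020.
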